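\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}

\title{Collapse of deep and narrow batch-normalized neural nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network of width $N$ with symmetric random weights collapses to a constant at a depth of order $2^N$. Batch normalization is the accepted remedy, since a normalized layer cannot vanish on the whole batch. We show that it only postpones the collapse. After $O(6^N\log n)$ layers, a batch of $n$ inputs has merged into exactly two points with high probability. The gradients of all hidden weights are then zero, and training can at best fit two partial means or medians of the target. Gradient descent is also trapped when a small constant, independent of the depth, is added to the variance. We then determine how far the collapse can be postponed. Over all data-dependent rules that draw the neurons of a layer independently from one symmetric law, the largest expected collapse depth is $(\frac12+o(1))6^N$ for every batch of four or more distinct inputs. Batch normalization with i.i.d.\ Gaussian weights survives for $(2+c)^N$ layers, where $c>0$ is an absolute constant, while with other symmetric weights it survives for only about $2^N$.
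\end{abstract}

\section{Introduction}

Continuous functions can be approximated by shallow neural networks (NNs) that are wide enough~\citep{cybenko}, and also by networks of bounded width with the rectified linear unit (ReLU) that are deep enough~\citep{hanin}. Approximations of the second kind are hard to find by training. In~\citet{lu2018}, the authors showed that $L$ ReLU layers of width $N$, with symmetric random weights and zero biases, map a given nonzero input to zero with probability $1-(1-2^{-N})^L$. When this happens to all inputs, the hidden weights receive no gradient, and training returns the mean or the median of the target. Further bounds on the probability of this collapse are given in~\citet{lu2020} and~\citet{rister}. Among the remedies tested by~\citet{lu2018}, the only one that kept the ReLU and succeeded was batch normalization (BN)~\citep{ioffe}. It has a simple safeguard: a nonconstant vector with mean zero has a positive entry, so no neuron is dead on the whole batch.

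Most of the later theory supports this remedy. In~\citet{yang}, the authors showed that infinitely wide BN networks have nondegenerate fixed points and that their gradients explode with depth. In~\citet{dan2020}, the authors proved that normalized linear networks keep a rank of order at least $\sqrt N$ at arbitrary depth, and they reported the same behavior for ReLU in experiments (see also~\citet{dan2021}). \citet{joudaki} conjectured that the hidden representations of a BN network form a geometrically ergodic Markov chain. From this they deduced bounds that are uniform in depth for several activations, including ReLU. The closest work to ours is~\citet{nachum}. Its authors removed the rescaling step from BN and observed that the batch then approaches one cluster and one outlier. They proved this in a simplified model and proved a stability result for Gaussian layers. Their analysis does not cover centering, rescaling and ReLU acting together.

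Here we prove that ReLU networks with full BN collapse at every finite width. The collapsed state takes two values on the batch, it is reached exactly after finitely many layers, and it stops the training of all hidden weights (Theorems~\ref{thm:frozen}, \ref{thm:prob} and~\ref{thm:eps}). In particular, the conjectured ergodicity and the preservation of rank at arbitrary depth both fail for ReLU. We also measure how much normalization can enlarge the safe region of~\citet{lu2018}. With Gaussian weights, BN gains an exponential factor over $2^N$ (Theorem~\ref{thm:gauss}). No rule with independent, identically distributed, symmetric neurons goes beyond the order $6^N$, and we find the sharp constant (Theorem~\ref{thm:opt}).

\section{Collapse of batch-normalized neural networks}\label{sec:example}

The mechanism can be followed by hand at width one. Take the batch $(0,1,4,7)$, and suppose that the first two weights are positive. Up to positive factors, two rounds of centering and ReLU give
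$$(0,1,4,7)\ \longmapsto\ (0,0,1,4)\ \longmapsto\ (0,0,0,1).$$
No neuron is dead, but three inputs have merged. The next normalized vector is $\pm(-1,-1,-1,3)/\sqrt3$, and it does not change when the preceding parameters are perturbed. It is well known that BN returns only a sign on a batch of size two. We will see that depth turns every batch into a weighted batch of size two.

For a quantitative example, consider the first test of~\citet{lu2018}: the target $|x|$, inputs uniform on $[-\sqrt3,\sqrt3]$, width 2 and minibatches of size 128. By Theorem~\ref{thm:prob}, a minibatch has merged into two points after 200 normalized layers with probability at least $1-\binom{128}{3}(11/12)^{200}>0.99$. With 363 hidden layers, there is a probability above $0.99$ that no hidden weight is updated in the first million steps. These depths are far beyond the ten layers of that test, so there is no conflict with the reported success of BN.

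\section{Initialization of normalized ReLU nets}

We consider a batch of $n$ inputs, which are the columns of $X^0\in\R^{d_{in}\times n}$, and $L$ hidden layers of width $N$. Layer $l$ is a matrix $X^l\in\R^{N\times n}$ with one row $x^l_i$ for each neuron. For $v\in\R^n$, let $\Pi v$ be $v$ minus its mean, and let $\|v\|^2=\frac1n\sum_av_a^2$. The layers are defined by
\begin{equation}\label{eq:net}
h^l_i=W^l_iX^{l-1},\qquad z^l_i=\frac{\Pi h^l_i}{\sqrt{\|\Pi h^l_i\|^2+\epsilon}},\qquad x^l_i=\relu(\gamma^l_iz^l_i+\beta^l_i),
\end{equation}
where $W^l_i$ is row $i$ of the weight matrix and $\epsilon\ge0$. A bias in $h^l_i$ would be removed by $\Pi$. We write $Z^l$ for the matrix with rows $z^l_i$. The output is $W^{L+1}X^L+b\one^T$, and it is always computed with the statistics of the batch, as during training. We call $(\gamma^L,\beta^L,W^{L+1},b)$ the \emph{head} and all other parameters the \emph{trunk}.

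Gradients are computed by backpropagation with $\relu'(0)=0$. Equivalently, they are the gradients of the \emph{masked network}, in which each ReLU at each input is replaced by multiplication by its current state, 1 or 0.

Some of our bounds apply to much more than BN. A \emph{symmetric scheme} is any rule that produces neurons $x^l_i=\relu(w^l_iX^{l-1}+b^l_i\one^T)$ such that, given the earlier layers, the $N$ pairs $(w^l_i,b^l_i)$ are i.i.d.\ with a law invariant under $(w,b)\mapsto(-w,-b)$. This law may depend in any way on the batch and on the earlier layers. With i.i.d.\ symmetric rows, $\gamma=1$ and $\beta=0$, Eq.~\ref{eq:net} is a symmetric scheme, because the effective weight and bias of a neuron are odd functions of $W^l_i$. So are weight normalization and mean-only BN~\citep{salimans}, and whitening before each layer~\citep{desjardins}.

We regard the hidden layers as the first $L$ of an infinite sequence. Let $K_l$ be the number of distinct columns of $X^l$ at initialization. Equal columns stay equal, so $K_l$ is nonincreasing. The \emph{collapse depth} is
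$$T=\min\{l:K_l\le2\}.$$

\section{Theoretical analysis of the collapse}

We make two assumptions about the network in Eq.~\ref{eq:net}:
\begin{itemize}
\item[A1] The batch consists of $n\ge3$ distinct inputs.
\item[A2] At initialization $\gamma^l_i=1$ and $\beta^l_i=0$. The weight matrices are independent, and the rows of each are i.i.d.\ with a density invariant under $w\mapsto-w$.
\end{itemize}
\textbf{Remark}: The He, Glorot and LeCun initializations satisfy A2, in both their normal and uniform versions.

\begin{lemma}\label{lem:merge}
Under A1 and A2, the following hold for all $l\ge1$ with probability 1 (wp1).
\begin{itemize}
\item[(a)] Each $h^l_i$ takes different values at inputs whose columns in $X^{l-1}$ differ.
\item[(b)] Each $z^l_i$ has a positive and a negative entry, so $K_l\ge2$.
\item[(c)] Two inputs with different columns in $X^{l-1}$ have the same column in $X^l$ if and only if both of their columns in $X^l$ are zero.
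\end{itemize}
\end{lemma}

From layer $T$ on, the batch is therefore divided into exactly two classes, which we call $A$ and $A^c$. They do not depend on the labels.

\begin{lemma}\label{lem:grad}
Assume A1, A2 and $\epsilon=0$. Wp1 on the event $T<L$, the gradient of any loss with respect to the trunk vanishes at the initial trunk, for every value of the head.
\end{lemma}

We call an optimizer \emph{gradient based} if it leaves a parameter unchanged as long as all gradients computed for that parameter have been zero. Examples are SGD, momentum methods, RMSProp and Adam, without weight decay.

\begin{theorem}\label{thm:frozen}
Assume A2 and $\epsilon=0$, and train with a gradient based optimizer on minibatches that satisfy A1. Wp1, as long as every minibatch used has $T<L$ at initialization, the trunk does not move, and the output on each minibatch is constant on its classes $A$ and $A^c$. The best such output consists of the means of the labels on $A$ and $A^c$ for the $L^2$ loss, and of their medians for the $L^1$ loss.
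\end{theorem}

These three statements are proved in Appendices~\ref{app:merge} and~\ref{app:frozen}. We next show that the collapse always occurs.

\begin{theorem}\label{thm:prob}
For every symmetric scheme, every batch satisfying A1 and every $L$,
\begin{equation}\label{eq:upper}
\P(T>L)\le\binom n3\left(1-3\cdot6^{-N}\right)^L.
\end{equation}
For the BN network under A1 and A2, with any $\epsilon\ge0$, we also have $\P(T>L)\ge(1-2^{1-N})^L$.
\end{theorem}

\begin{corollary}\label{cor:depth}
In the setting of Theorem~\ref{thm:frozen}, suppose that all minibatches have size $n$ and belong to a family of $M$ batches chosen independently of the weights. If
$$L\ge1+\frac{6^N}{3}\ln\frac{M\binom n3}{p},$$
then with probability at least $1-p$ the trunk is never updated.
\end{corollary}

The proofs are in Appendix~\ref{app:prob}. One can take $M=1$ for full-batch training, $M=\binom mn$ for a data set of size $m$, and $M=t$ for $t$ steps with fresh samples.

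\textbf{Remark}: For $\epsilon=0$ and $l>T$, the rows of $Z^l$ are independent and uniform on the two vectors $\pm\Pi\one_A/\|\Pi\one_A\|$. The chain of~\citet{joudaki} with ReLU thus has a different invariant law for each of the $2^{n-1}-1$ partitions of the batch into two classes. Moreover, $X^l$ eventually has rank at most two, however well conditioned the input is.

Implementations of BN use a small $\epsilon>0$, so that the gradient is no longer exactly zero. The next theorem shows that the network is still trapped, and that $\epsilon$ need not shrink with the depth.

\begin{theorem}\label{thm:eps}
Assume A1 and A2, with i.i.d.\ $\mathcal N(0,\sigma^2)$ weights and $b=0$. Run full-batch gradient descent on half the mean squared error, with step size $0<\eta\le1/(N+1)$, on all parameters except $\gamma^L$ and $\beta^L$. For each $p>0$ there is $\epsilon_0>0$, depending only on $p,N,n,\sigma$ and the labels, with the following property. For every $0<\epsilon\le\epsilon_0$ and all sufficiently large $L$, with probability at least $1-p$, we have $T<L$, the output is constant on $A$ and on $A^c$ at every step, and it converges to the means of the labels on these sets.
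\end{theorem}

In the proof (Appendix~\ref{app:eps}), each collapsed layer contributes a factor of order $\epsilon$ to the gradient. The layers that caused the collapse then move too little to undo it, even in infinite time.

\section{Postponing the collapse}

Without normalization and with zero biases, Theorem~8 of~\citet{lu2018} and a union bound show that the whole batch is mapped to zero within $2^N\ln(n/p)$ layers, with probability at least $1-p$. For a fixed batch, Theorem~\ref{thm:prob} places the collapse depth of BN between the orders $2^N$ and $6^N$. We now examine the two ends of this range.

\subsection{The weight distribution}

With the usual Gaussian weights, BN enlarges the safe depth by an exponential factor.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $c>0$ with the following property. Fix a batch satisfying A1, let $\epsilon=0$, and assume A2 with i.i.d.\ centered Gaussian weights in each layer. Then $\P(T\le(2+c)^N)\to0$ as $N\to\infty$.
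\end{theorem}

Symmetry alone does not give this gain, so the base 2 in Theorem~\ref{thm:prob} cannot be raised.

\begin{prop}\label{prop:two}
Let $\epsilon=0$, and take a batch satisfying A1 whose first coordinate is 1 for the first input and 0 for the others. Assume A2 with independent centered Gaussian weights, of variance 1 in the first column of each matrix and $\delta^2$ elsewhere. Then, for all $N$ and $L$, $\P(T>L)\to(1-2^{-N})^L$ as $\delta\to0$.
\end{prop}

The proofs are in Appendices~\ref{app:gauss} and~\ref{app:two}. Without normalization, the scale $2^N$ is the same for all symmetric densities. With BN, even the exponential rate depends on the density.

\subsection{Other normalizations}

The next theorem gives the limit of what any symmetric scheme can achieve.

\begin{theorem}\label{thm:opt}
Fix a batch satisfying A1 and a width $N\ge3$. Let $T^*$ be the supremum of $\E T$ over all symmetric schemes.
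\begin{itemize}
\item[(a)] If $n=3$ and the inputs are not collinear, then one scheme attains equality in Eq.~\ref{eq:upper} for all $L$, and $T^*=6^N/3$.
\item[(b)] If $n\ge4$, then as $N\to\infty$, uniformly in the batch,
$$\left(\tfrac12-o(1)\right)6^N\le T^*\le\left(\tfrac12+o(1)\right)6^N+5^N(5\ln n+2).$$
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. In case (a), whitening followed by Gaussian weights is optimal. The independence of the neurons cannot be dropped: mirrored pairs $\relu(z),\relu(-z)$, as in~\citet{balduzzi}, retain $z$ and can carry a batch through any number of layers.

\section{Conclusion}

Batch normalization keeps every neuron alive, but it does not keep the inputs apart. At any fixed width the batch merges into two points (Theorem~\ref{thm:prob}), after which training is confined to two-valued states (Theorems~\ref{thm:frozen} and~\ref{thm:eps}). These are the counterpart of the mean and median states of~\citet{lu2018}. Symmetric schemes can raise the safe depth from the order $2^N$ to the order $6^N$ and no further (Theorem~\ref{thm:opt}).

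For BN with Gaussian weights, we have only placed the exponential rate between $2+c$ and $6$, and our $c$ is very small. We have not shown that Theorem~\ref{thm:eps} holds when the last scale and shift are also trained. Orthogonal weights, layer normalization, skip connections and injective activations such as SELU lie outside our assumptions.

\appendix

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
\begin{proof}
We use induction on $l$, starting from $K_0\ge2$. The row $W^l_i$ has a density and is independent of $X^{l-1}$. Wp1 it is therefore not orthogonal to any nonzero difference of two columns, which is (a). Since $K_{l-1}\ge2$, it follows that $\Pi h^l_i\ne0$. Hence $z^l_i$ is defined, nonzero and of mean zero, which gives (b). Finally, two different numbers have the same ReLU exactly when both are nonpositive. Together with (a), this gives (c).
\end{proof}

\section{Proofs of Lemma~\ref{lem:grad} and Theorem~\ref{thm:frozen}}\label{app:frozen}
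\begin{proof}
Take two inputs in the same class, and let $j\le T$ be the first layer in which their columns agree. By Lemma~\ref{lem:merge}(c), all their masks in layer $j$ are zero. In each later layer they have equal masks. Hence, in the masked network, their columns in $X^{L-1}$ agree for all values of the trunk near the initial one.

Each $h^L_i$ is thus constant on $A$ and on $A^c$. The difference $t_i$ of its two values is nonzero at initialization by Lemma~\ref{lem:merge}(a). Since $\Pi h^L_i=t_i\Pi\one_A$, we get
$$z^L_i=\operatorname{sign}(t_i)\,\Pi\one_A/\|\Pi\one_A\|,$$
which is locally constant. The loss depends on the trunk only through $Z^L$, and Lemma~\ref{lem:grad} follows.

By induction on the steps of the optimizer, the trunk keeps its initial value. So $Z^L$, and with it the output, is constant on each class. On a class, the $L^2$ loss of a constant is minimized by the mean, and the $L^1$ loss by a componentwise median.
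\end{proof}

\section{Proofs of Theorem~\ref{thm:prob} and Corollary~\ref{cor:depth}}\label{app:prob}
\begin{proof}
i) Fix three inputs, and condition on the layers before $l$. Let $z\in\R^3$ be the pre-activations of one neuron at these inputs. At least one of $z$ and $-z$ has two nonpositive entries. By symmetry, the neuron vanishes on some pair of the three inputs with probability at least $1/2$. In that case, label the neuron by the first such pair in a fixed order. The three labels have probabilities with $q_1+q_2+q_3\ge1/2$. By independence and convexity, all $N$ neurons carry the same label with probability
$$q_1^N+q_2^N+q_3^N\ge3\cdot6^{-N}.$$
On this event two of the columns are zero, and they agree in all later layers. So the three columns are distinct in layer $L$ with probability at most $(1-3\cdot6^{-N})^L$. A union bound over the triples proves Eq.~\ref{eq:upper}.

ii) Consider the BN network, and condition on earlier layers with $K_{l-1}\ge3$. Group the inputs by their columns in $X^{l-1}$. By Lemma~\ref{lem:merge}, $K_l\le2$ requires that exactly one group $C$ has a nonzero column in $X^l$. Every neuron is then positive exactly on $C$. Let $q_C$ be the probability of this for one neuron. We have $q_C\le1/2$ by symmetry, and $\sum_Cq_C\le1$. The conditional probability of collapse is therefore at most $\sum_Cq_C^N\le2^{1-N}$, which gives the lower bound.

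iii) Under the hypothesis of the corollary, Eq.~\ref{eq:upper} gives $\P(T>L-1)\le p/M$ for each batch. A union bound and Theorem~\ref{thm:frozen} complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}
\begin{proof}
Here $|\cdot|$ is the Euclidean or Frobenius norm, Jacobians are those of the masked network, and $\epsilon\le1$. By Theorem~\ref{thm:prob}, $T<\infty$ wp1. Let $U\subset\R^n$ be the plane of vectors that are constant on $A$ and on $A^c$, and let $\mathcal U$ be the space of matrices with rows in $U$. We group the trunk as $\theta^1=W^1$ and $\theta^l=(\gamma^{l-1},\beta^{l-1},W^l)$, so that $Z^l$ is a function of $Z^{l-1}$ and $\theta^l$.

i) \emph{One collapsed layer.} Suppose $X^{l-1}\in\mathcal U$, and let $t_i$ be the value of $h^l_i$ on $A$ minus its value on $A^c$. With $v=\|\Pi\one_A\|^2\in[\frac1{2n},\frac14]$, we have
\begin{equation}\label{eq:psi}
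z^l_i=\psi(t_i)\,\Pi\one_A,\qquad \psi(t)=\frac{t}{\sqrt{vt^2+\epsilon}},\qquad 0<\psi'(t)\le\frac{\epsilon}{v^{3/2}|t|^3}.
\end{equation}
For $l>T$, let $m_l=\min_i|t_i|$ at initialization. The entries of $Z^{l-1}$ are at most $\sqrt n$ in absolute value. Within unit distance of the initial values, $t_i$ therefore has Lipschitz constant and Jacobian $O(1+|W^l|)$ as a function of $(Z^{l-1},\theta^l)$. Hence there is $C\ge n$, depending only on $N$ and $n$, such that for $l>T+1$ any
\begin{equation}\label{eq:R}
R_l\ge C(1+|W^l|+1/m_l)^4
\end{equation}
has the following property.
\begin{itemize}
\item[(P)] While $Z^{l-1}\in\mathcal U$ and $\theta^l$ are each within $1/R_l$ of their initial values, $Z^l$ lies in $\mathcal U$ and is $\epsilon R_l$-Lipschitz in each argument. Its two Jacobians, the first restricted to $\mathcal U$, have range in $\mathcal U$ and norm at most $\epsilon R_l$.
\end{itemize}
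Indeed, $|t_i|\ge m_l/2$ on this set, and Eq.~\ref{eq:psi} applies.

ii) \emph{The size of $R_l$.} For $l\ge T$, let $\Delta^l$ be the difference of the two columns of $X^l$ at initialization, and put $u_l=1/|\Delta^l|$. For $l>T$, put $\mu_l=m_lu_{l-1}$. By rotation invariance, the pairs $(\mu_{T+j},|W^{T+j}|)$, $j\ge1$, are i.i.d.\ and independent of the first $T$ layers. Each $\mu_l$ is the smallest absolute value of $N$ independent $\mathcal N(0,\sigma^2)$ variables, so $\E\mu_l^{-1/2}<\infty$. Extend this i.i.d.\ sequence independently to all $j\in\mathbb Z$.

By Eq.~\ref{eq:psi}, $|\Delta^l|\ge\psi(m_l)/n$, and so
\begin{equation}\label{eq:u}
u_l\le n(1+\sqrt\epsilon/m_l)=n+n\sqrt\epsilon\,u_{l-1}/\mu_l.
\end{equation}
Choose $\epsilon_1\le1$ so that $a_l=n\sqrt{\epsilon_1}/\mu_l$ satisfies $\E a_l^{1/2}\le1/2$, and assume $\epsilon\le\epsilon_1$. The sequence $\bar u_l=n\sum_{k\ge0}\prod_{j=0}^{k-1}a_{l-j}$ is stationary, with $\E\bar u_l^{1/2}\le2\sqrt n$. Iterating Eq.~\ref{eq:u} gives $u_l\le\bar u_l+u_T\prod_{j=T+1}^la_j$, and the last term tends to zero wp1. Define
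$$R_l=C\left(1+|W^l|+(1+\bar u_{l-1})/\mu_l\right)^4.$$
Wp1 this satisfies Eq.~\ref{eq:R} for all large $l$. Given $T$, the sequence $(R_l)$ is stationary, its law does not depend on $\epsilon$, and $\E\ln R_l<\infty$.

The maximal ergodic inequality states that $\P(\sup_k\frac1k\sum_{j=1}^k\xi_j>x)\le\E\xi_1/x$ for a nonnegative stationary sequence. Apply it to $\ln R_L,\ln R_{L-1},\dots$, and write $k(l)=L-l+1$. We obtain $\Lambda\ge2$, independent of $\epsilon$, $L$ and the inputs, such that with probability at least $1-p/2$,
\begin{equation}\label{eq:erg}
|W^{L+1}|\le\Lambda\qquad\text{and}\qquad\prod_{j=l}^LR_j\le\Lambda^{k(l)/2}\quad\text{for all }l\le L.
\end{equation}

iii) \emph{The first layers.} In each layer after $T$, with conditional probability $2^{-N}$, all pre-activations are strictly negative on $A$. The same holds for $A^c$. Let $S>T+1$ be the smallest index such that both events have occurred before layer $S$ and Eq.~\ref{eq:R} holds for all $l>S$. Then $S$ is finite wp1 and does not depend on $L$.

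We merge $\theta^1,\dots,\theta^S$ into one block, again called $\theta^S$. Both events persist under small changes of this block, and each forces the inputs of one class to share a column from then on. So, near the initial block, $Z^S$ and the range of its Jacobian lie in $\mathcal U$. Since $\epsilon>0$, $Z^S$ is locally Lipschitz in $\theta^S$ and has a locally bounded Jacobian. We redefine $R_S\ge1$ to be a finite number, independent of $L$, for which (P) holds for this block, with the argument $Z^{l-1}$ omitted.

As $L\to\infty$, the probability that $S<L$ and $R_S\le\Lambda^{(L-S)/2}$ tends to 1. By Eq.~\ref{eq:erg}, for large $L$ we have with probability at least $1-p$ that $S<L$, $|W^{L+1}|\le\Lambda$, and
\begin{equation}\label{eq:prod}
\prod_{j=l}^LR_j\le\Lambda^{k(l)}\qquad(S\le l\le L).
\end{equation}
Eqs.~\ref{eq:R} and~\ref{eq:u} then also give $u_L\le R_L\le\Lambda$. The rest of the proof is deterministic.

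iv) \emph{A box in which the collapse persists.} Let $\mathcal B$ be the set of trunks in which each $\theta^l$, $S\le l\le L$, is within $\epsilon^{k(l)/2}$ of its initial value. Assume $8\sqrt\epsilon\Lambda^2\le1$, so that $\epsilon^{k(l)/2}\le1/R_l$. By induction on $l$, (P) applies throughout $\mathcal B$, and the distance of $Z^l$ from its initial value is at most
$$\sum_{j=S}^l\epsilon^{k(j)/2}\prod_{i=j}^l(\epsilon R_i)\le2(\sqrt\epsilon\Lambda)^{k(l)}\le\Lambda^{-k(l)}.$$
For $l<L$ this is at most $1/R_{l+1}$, which continues the induction. Consequently, on $\mathcal B$, the Lipschitz constant and the Jacobian of $Z^L$ with respect to $\theta^l$ are bounded by $(\epsilon\Lambda)^{k(l)}$. Also, the two columns of $X^L$ stay at distance at least $1/\Lambda-4\sqrt\epsilon\Lambda\ge1/(2\Lambda)$.

v) \emph{Gradient descent stays in the box.} This step follows the usual argument for training near initialization~\citep{du}. Let $\Phi$ be $X^L$ with a row of ones appended, divided by $\sqrt n$. Then $|\Phi|^2\le N+1$. By iv and compactness, there is $\lambda>0$, depending only on $\Lambda,N,n$, such that $\Phi^T\Phi\succeq\lambda I$ on $U$ throughout $\mathcal B$.

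Let $Y$ be the label matrix divided by $\sqrt n$, and let $\bar Y$ be obtained by projecting its rows onto $U$, which replaces the labels by their class means. Put $V=(W^{L+1},b)$ and $r=V\Phi-\bar Y$. The loss is $\frac12|V\Phi-Y|^2$. The rows of $Y-\bar Y$ are orthogonal to $U$, while $\Phi$ and its derivatives have rows in $U$. Hence, on $\mathcal B$, the gradient in $V$ is $r\Phi^T$, and the gradient in $\theta^l$ has norm at most $|V||r|(\epsilon\Lambda)^{k(l)}$.

Set $B=\Lambda\sqrt{N+1}+|Y|$ and $D=\Lambda+2B\sqrt{N+1}/\lambda$. We claim that at every step $t$ the trunk lies in $\mathcal B$ and $|r_t|\le B(1-\eta\lambda/2)^t$. This holds at $t=0$. If it holds up to step $t$, then $\eta\sum_{s\le t}|r_s|\le2B/\lambda$, and so $|V_s|\le D$ for $s\le t+1$. By step $t+1$, the block $\theta^l$ has moved by at most $(2BD/\lambda)(\epsilon\Lambda)^{k(l)}$. For small $\epsilon$ this is at most $\epsilon^{k(l)/2}$ for all $l$, so the trunk is still in $\mathcal B$. Moreover,
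$$r_{t+1}=r_t(I-\eta\Phi_t^T\Phi_t)+V_{t+1}(\Phi_{t+1}-\Phi_t),\qquad|\Phi_{t+1}-\Phi_t|\le\eta D|r_t|\sum_{k\ge1}(\epsilon\Lambda)^{2k}.$$
Thus $|r_{t+1}|\le(1-\eta\lambda+2\eta D^2\epsilon^2\Lambda^2)|r_t|\le(1-\eta\lambda/2)|r_t|$ for small $\epsilon$. This proves the claim, and hence $r_t\to0$. All conditions on $\epsilon$ involve only $\epsilon_1,\Lambda,\lambda,B,D$, which do not depend on $L$ or on the inputs.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We show that the representation is rarely close to rank one, and that far from rank one a collapse is much less likely than $2^{-N}$. That normalization repels low rank was found for linear networks by~\citet{dan2020}.

Let $H=\Pi\R^n$, with the norm $\|\cdot\|$. Lines $\ell\subset H$ pass through the origin. For the centered rows $f_j$ of $X^l$, define
$$s_l^2=\min_\ell\frac{\sum_j\dist(f_j,\ell)^2}{\sum_j\|f_j\|^2}.$$
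If $K_l\le2$, then $s_l=0$. Condition on the first $l$ layers, and write $s=s_l$ and $s'=s_{l+1}$. The rows of $Z^{l+1}$ are independent copies of $u=g/\|g\|$, where $g$ is a centered Gaussian vector in $H$ with
$$\E\|g\|^2=1,\qquad\min_\ell\E\dist(g,\ell)^2=s^2.$$
The centered rows of $X^{l+1}$ are independent copies of $F(u)=\Pi\relu(u)$. We have $F(u)-F(-u)=u$ and $\kappa\le\|F(u)\|\le1$, where $\kappa>0$ exists by compactness and depends only on $n$. Let $|f\wedge f'|$ denote the area of the parallelogram spanned by $f$ and $f'$. For vectors of norm at most 1 and any line $\ell$,
\begin{equation}\label{eq:wedge}
|f\wedge f'|\le\dist(f,\ell)+\dist(f',\ell).
\end{equation}
Put $s_*=2^{-20}$. We call the step from $l$ to $l+1$ a \emph{stall} if $s'<2\min(s,s_*)$, and a \emph{crash} if $s'<2^{-N}\min(s,s_*)$.

\begin{lemma}\label{lem:stall}
If $s>0$ and $N\ge2$, a stall has probability at most $\exp(-2^{-32}N)$.
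\end{lemma}
\begin{proof}
We first show that, for a unit vector $e$ and $0<t\le1$,
\begin{equation}\label{eq:tail}
\P\big(\dist(u,\R e)\ge t/2\big)\ge2^{-5}\min(1,s/t).
\end{equation}
Let $\xi=\langle g,e\rangle$. If $\xi=0$ wp1, the distance is 1. Otherwise write $g=\xi(e+q)+g'$, where $q\perp e$ is deterministic and $g'\perp e$ is centered Gaussian and independent of $\xi$. Since $g-g'$ lies on a fixed line, $\E\|g'\|^2\ge s^2$. As $\E\|g'\|^4\le3(\E\|g'\|^2)^2$, the Paley--Zygmund inequality gives $\|g'\|\ge s/2$ with probability at least $3/16$. Since $\E\xi^2\le1$, the independent event $|\xi|\le s/(2t)$ has probability at least $\frac13\min(1,s/t)$. Given both events, $\langle\xi q,g'\rangle\ge0$ with probability at least $1/2$. In that case $\|\xi q+g'\|\ge\|g'\|\ge t|\xi|$, so $\dist(u,\R e)\ge t/\sqrt{1+t^2}$. This proves Eq.~\ref{eq:tail}.

Let $u'$ be an independent copy of $u$, so that $|u\wedge u'|=\dist(u,\R u')$. By bilinearity, one of the four areas $|F(\pm u)\wedge F(\pm u')|$ is at least $|u\wedge u'|/4$. Take $t=\min(s,s_*)/s_*$. Symmetry and Eq.~\ref{eq:tail} give
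$$\P\big(|F(u)\wedge F(u')|\ge t/8\big)\ge2^{-7}s_*.$$
Form $\lfloor N/2\rfloor\ge N/4$ disjoint pairs of neurons. By the Chernoff bound, at least $2^{-10}s_*N$ pairs have area at least $t/8$, except with probability $\exp(-2^{-12}s_*N)$. By Eq.~\ref{eq:wedge}, each such pair contributes at least $2^{-7}t^2$ to the sum of squared distances from any line. Hence $s'^2\ge2^{-17}s_*t^2=8\min(s,s_*)^2$.
\end{proof}

\begin{lemma}\label{lem:line}
If $s>0$, then $\P(F(u)\in\ell)\le\frac12-\frac{s}{2\pi}$ for every line $\ell$.
\end{lemma}
\begin{proof}
Let $\ell=\R v$. The vector $\relu(g)$ is nonzero and has minimum zero. So $F(u)\in\ell$ means that $\relu(g)$ is a positive multiple of $v'=v-\min v$ or of $v''=\max v-v$. Call these events $E'$ and $E''$. Replacing $v$ by $-v$ if necessary, we may assume $\P(E')>0$, as otherwise there is nothing to prove.

Let $J$ be the support of $v'$. A Gaussian vector lies in a given subspace with probability 0 or 1. Hence wp1 $g=\xi v'$ on $J$, where $\xi$ is a nondegenerate linear function of $g$. If also $\P(E'')>0$, the same argument shows that $g$ is constant on $J^c$, because $v''$ is positive and constant there. Since $g$ has mean zero, it would then be $\xi$ times a fixed vector, contradicting $s>0$. So $\P(E'')=0$.

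For each nondegenerate coordinate $g_a$, let $\phi_a\in[0,\pi]$ be the angle between $-g_a$ and $\xi$ in $L^2(\P)$. Since $\E[g\mid\xi]$ lies on a fixed line,
$$s^2\le\E\big\|g-\E[g\mid\xi]\big\|^2=\frac1n\sum_a\sin^2\phi_a\;\E g_a^2\le\max_a\sin^2\phi_a.$$
Choose $a$ with $\sin\phi_a\ge s$. Then $a\notin J$, and so $\P(E')\le\P(\xi>0,\,g_a\le0)=\frac12-\frac{\phi_a}{2\pi}\le\frac12-\frac s{2\pi}$.
\end{proof}

\begin{lemma}\label{lem:crash}
Let $N$ be large enough in terms of $n$. A crash has probability at most $6\cdot2^{-N}$ if $s>0$, and at most $(\frac12-\frac{s_*}7)^{N-1}$ if $s\ge s_*$.
\end{lemma}
\begin{proof}
In a crash, all the new centered rows are within $2^{-N}s\sqrt N$ of one line. By Eq.~\ref{eq:wedge}, they are then within $r_Ns$ of the line spanned by the first of them, where $r_N=2^{1-N}\sqrt N/\kappa$. Conditioning on that row bounds the probability of a crash by $Q^{N-1}$, where
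$$Q=\sup_\ell\P\big(\dist(F(u),\ell)\le r_Ns\big).$$

i) If both $F(u)$ and $F(-u)$ are within $r_Ns$ of $\ell$, then $\dist(u,\ell)\le2r_Ns$. Some unit vector $e\perp\ell$ satisfies $\E\langle g,e\rangle^2\ge s^2/n$. Therefore
$$\P\big(\dist(u,\ell)\le2r_Ns\big)\le\P(\|g\|>N)+\P\big(|\langle g,e\rangle|\le2Nr_Ns\big)\le N^{-2}+2Nr_N\sqrt n\le\frac1N$$
for large $N$. By symmetry $2Q\le1+1/N$, and so $Q^{N-1}\le6\cdot2^{-N}$.

ii) Suppose that $Q>\frac12-\frac{s_*}7$ for a sequence of covariances with $s\ge s_*$ and $N\to\infty$. Pass to a subsequence along which the covariances and the corresponding lines converge. The limit has $s\ge s_*$, because $1-s^2$ is the largest eigenvalue of the covariance. Realize the Gaussian vectors by applying the square roots of the covariances to one standard Gaussian vector. They then converge wp1 to a nonzero limit. Since $r_N\to0$, the reverse Fatou lemma gives $\P(F(u)\in\ell)\ge\frac12-\frac{s_*}7$ in the limit. This contradicts Lemma~\ref{lem:line}, as $2\pi<7$.
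\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $D_l=\lceil\log_2(s_*/\min(s_l,s_*))\rceil$. If the inputs are not collinear, then $s_0>0$, so $D_0\le N$ for large $N$, and we start at layer 0.

If they are collinear, the rows of $Z^1$ are $\pm v$ for a fixed $v$. This vector has at least three different entries and takes both signs, so ReLU is not affine on its entries. As $F(v)-F(-v)=v$, the vectors $F(v)$ and $F(-v)$ must span an area $\omega>0$. Both occur with probability $1-2^{1-N}$, and then $s_1^2\ge\omega^2/(2N)$ by Eq.~\ref{eq:wedge}. So $D_1\le N$ for large $N$, and we start at layer 1.

Consider the steps from the start up to layer $L$, stopping at the first crash. No collapse occurs without a crash. A step that is not a stall has $D_{l+1}\le\max(D_l-1,0)$, and a step that is not a crash has $D_{l+1}\le D_l+N$. If there are $G$ stalls, at most $N+(N+1)G$ steps therefore begin with $D_l>0$. All other steps begin with $s_l\ge s_*$. Lemma~\ref{lem:stall} gives $\E G\le L\exp(-2^{-32}N)$. Summing the conditional probabilities in Lemma~\ref{lem:crash}, we obtain
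$$\P(T\le L)\le2^{1-N}+L\left(\tfrac12-\tfrac{s_*}7\right)^{N-1}+6\cdot2^{-N}\left(N+(N+1)L\exp(-2^{-32}N)\right).$$
This tends to zero for $L=\lfloor(2+c)^N\rfloor$ with $c=2^{-32}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
\begin{proof}
Fix a sequence $\delta\to0$, and construct all the networks by scaling one array of standard Gaussians. Let $v$ be the centered and normalized indicator of the first input. We claim that wp1 each $z^l_i$ tends to $v$ or $-v$. Indeed, by induction $x^{l-1}_1$ tends to a nonconstant vector that is constant on inputs $2,\dots,n$, and $h^l_i$ tends to $W^l_{i1}$ times this vector. The limiting signs are independent and fair.

No entry of $v$ is zero. For small $\delta$, each neuron in the first $L$ layers is therefore positive either exactly on the first input or exactly on the others. By Lemma~\ref{lem:merge}(c), no inputs merge until a layer consists entirely of neurons of the first kind, and at that layer $K_l=2$. In the limit, this happens independently in each layer with probability $2^{-N}$.
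\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}
i) \emph{Upper bounds.} By Appendix~\ref{app:prob}, the expected number of layers $l\ge0$ with $K_l=3$ is at most $6^N/3$. This is the upper bound in (a). For larger $K_l$ we count pairs, as in the bound of~\citet{plotkin}. Fix $k$ inputs and condition on the earlier layers. Let $D$ be the number of these inputs at which a given neuron vanishes, and let $q_{ab}$ be the probability that it vanishes at both $a$ and $b$. Then $\sum_{a<b}q_{ab}=\E\binom D2$, and $\E D\ge k/2$ by symmetry.

For $k=5$, the inequality $\binom D2\ge2D-3$ gives $\sum q_{ab}\ge2$, so some $q_{ab}\ge1/5$. Hence $\P(K_l\ge5)\le n^5(1-5^{-N})^l$. The expected number of layers with $K_l\ge5$ is thus at most $5^N(5\ln n+2)$.

For $k=4$, let $t=\P(D\ge3)$. The inequality $\binom D2\ge D-1+1_{\{D\ge3\}}$ gives $\sum q_{ab}\ge1+t$. If $t>1/7$, then some $q_{ab}>4/21>1/6$, and that pair merges with probability at least $(4/21)^N$. If $t\le1/7$, then convexity and the Bonferroni inequality show that some pair merges with probability at least
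$$\sum q_{ab}^N-15t^N\ge6\cdot6^{-N}-15\cdot7^{-N}.$$
So the expected number of layers with $K_l=4$ is at most $(\frac16+o(1))6^N$. Adding the three contributions gives the upper bound in (b).

ii) \emph{An optimal scheme.} Suppose that $k\in\{3,4\}$ chosen inputs have affinely independent columns. For each neuron, draw $z\in\R^k$ with independent magnitudes uniform on $[1,2]$. For $k=3$, choose its signs uniformly among the six nonconstant patterns. For $k=4$, choose them uniformly among the six patterns with two positive entries. Let $(w,b)$ be the pair of least norm that produces the pre-activations $z$ at the chosen inputs. It is linear in $z$, so its law is symmetric.

A neuron vanishes on a given pair with probability $1/6$, and it never vanishes on three of the inputs. Hence two of the new columns are zero with probability exactly $\binom k26^{-N}$.

We claim that otherwise the new columns are affinely independent wp1. Condition on the signs, append a row of ones, and multiply the columns by independent uniform variables on $[1,2]$. This does not change the rank, and the nonzero entries now have a joint density. If the columns can be matched to distinct rows through nonzero entries, then some $k\times k$ minor is a nonzero polynomial, and the rank is $k$ wp1~\citep{edmonds}. By Hall's theorem, it suffices that any $j$ columns meet at least $j$ rows. One column meets the appended row. Two columns also meet another row, since they were not both zero. Three or four columns meet all $N+1\ge4$ rows. This proves the claim.

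With $k=3$, the scheme can thus be continued until a merger, whose time is geometric with parameter $3\cdot6^{-N}$. This proves (a). With $k=4$, the first merger takes $6^N/6$ layers on average. It leaves the origin and two independent vectors with densities, which are affinely independent wp1. Continuing with $k=3$ gives a total of $6^N/6+6^N/3=6^N/2$ layers on average.

iii) \emph{An arbitrary batch.} Choose four inputs, a linear function $w\cdot x$ that takes distinct values on them, and thresholds $t_1<t_2<t_3$ between consecutive values. Draw each pre-activation of the first layer uniformly from the six functions $\pm(w\cdot x-t_j)$. With probability at least $1-3(5/6)^N$, all three functions with the plus sign occur. Their ReLUs and the row of ones form an invertible triangular matrix, so the four columns are affinely independent. By ii, $T^*\ge(1-3(5/6)^N)\,6^N/2$, which completes (b).
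\end{proof}

\textbf{Remark}: Whitening maps three noncollinear points to an equilateral triangle centered at the origin, so Gaussian weights make the six sign patterns equally likely. After ReLU and centering, a neuron with one positive entry spans one of three distinct lines, and a neuron with two positive entries spans a line whose law has no atoms. The points therefore stay noncollinear wp1 until two of them merge, and this scheme also attains the bound in (a).

\end{document}
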